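# Half a Logarithm of Kernels: The Limits of Mahalanobis Aggregation for Gaussian Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mahalanobis aggregated maximum mean discrepancy (MMMD) test of Chatterjee and Bhattacharya combines several kernel two-sample statistics and is calibrated by a multiplier bootstrap. We determine how many kernels the unregularized test can use, and how much power they buy against sparse contamination. We consider a standard normal null in fixed dimension and Gaussian kernels whose bandwidths $\sigma_a$ are deterministic and bounded away from zero. Let $N$ be the total sample size and $S=\sum_a\sigma_a^2/(\sigma_a^2+8)$. If $S\le(\frac12-\varepsilon)\log N$, the test has asymptotically exact level. If $S\ge(\frac12+\varepsilon)\log N$, its Type I error for balanced samples is asymptotically at least $3/4$. Now shift a fraction $N^{-\beta}$ of one sample by $\sqrt{2\theta\log N}$, where $\frac12<\beta<1$ and $0<\theta<1$. With $o(\log N)$ kernels the test is powerless. With $O(\log N)$ kernels it attains the optimal Ingster–Donoho–Jin boundary at $\theta$ if and only if $\liminf S/\log N\ge\min\{2\theta,\frac12\}$. Thus the test can be valid and attain the whole optimal boundary, but only at the edge of its own breakdown.

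## 1. Introduction

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples from distributions $P$ and $Q$ on $\mathbb R^d$, and put $N=m+n$. The two-sample problem asks for a test of
$$H_0:P=Q\qquad\text{versus}\qquad H_1:P\neq Q.$$
A standard solution is the maximum mean discrepancy (MMD) test of Gretton et al. [12]. Its power depends on the kernel, which has led to tests that combine kernels through a maximum [16] or a soft maximum [2].

Chatterjee and Bhattacharya [8] instead use the Mahalanobis norm of a vector of $r$ MMD estimates. For fixed $r$, they show that a multiplier bootstrap calibrates this MMMD statistic, and they compute its power when a fraction of order $N^{-1/2}$ of one sample comes from a fixed contaminant. For growing $r$, they give a sufficient condition for consistency with a deterministic cutoff. They leave open how $r$, Type I error and power interact, and what happens when $r$ is comparable to the sample size [8, Section 8].

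Later uses of Mahalanobis aggregation [9, 17] keep $r$ fixed. Cai and Hu [5] allow a growing number of degenerate $U$-statistics, but study their maximum after standardizing each separately. The Mahalanobis statistic behaves differently because it is a supremum over all *signed* combinations of the kernels. As $r$ grows, these combinations can concentrate on very rare interpoint distances.

The natural benchmark for sensitivity to rare events is the sparse normal mixture. Its detection boundary was found by Ingster [14] and is attained by the higher criticism test of Donoho and Jin [10]. See Cai and Wu [6] for general mixtures, Arias-Castro and Wang [1] for distribution-free tests, and Huang [13] for a two-sample higher criticism test for univariate positive shifts. These procedures were designed to examine tails. We know of no earlier result showing that the MMMD test, or another aggregate of smooth MMD statistics, reaches this boundary.

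In this paper we study the test of [8], without regularization, for $P=\mathcal N_d(0,I)$ with $d$ fixed. The kernels are Gaussian, with deterministic bandwidths bounded away from zero. The results are governed by the sum $S$ in (2.3), which is of the same order as $r$.

- *Type I Error*: The test is asymptotically exact when $S/\log N$ stays below $\frac12$. It breaks down when $S/\log N$ stays above $\frac12$, for every $r$ at which it is defined (Section 3).

- *Detection Boundary*: Below this threshold we find an explicit curve beyond which the test is powerless against sparse contamination. The curve is the exact boundary of the test for an explicit range of signal strengths (Section 4.1).

- *Optimal Number of Kernels*: We find the smallest $S$, including the leading constant, for which the test attains the optimal boundary at a given signal strength. At usual significance levels, validity and optimality along the whole boundary force $S\sim\frac12\log N$, and both can be achieved there (Section 4.2).

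- *The Role of Whitening*: The same contamination moves each individual Gaussian MMD statistic, at any bandwidth, by a vanishing fraction of its null standard deviation (Section 5).

## 2. Mahalanobis Aggregation of Gaussian Kernels

### 2.1. The Test

For a symmetric function $h$ on $\mathbb R^d\times\mathbb R^d$, the rescaled unbiased MMD estimate is
$$U(h)=\frac{mn}{N}\bigg\{\frac{\sum_{i\ne j}h(X_i,X_j)}{m(m-1)}+\frac{\sum_{i\ne j}h(Y_i,Y_j)}{n(n-1)}-\frac{2\sum_{i,j}h(X_i,Y_j)}{mn}\bigg\}.$$
Let $\mathbf C=I-\frac1m\mathbf 1\mathbf 1^\top$, and let $\xi\sim\mathcal N_m(0,I)$ be independent of the data. Define
$$\hat{\mathbf H}(h)=\tfrac1m\mathbf C\,\big(h(X_i,X_j)\big)_{i,j\le m}\,\mathbf C,\qquad \hat\Gamma(h,h')=\operatorname{tr}\big[\hat{\mathbf H}(h)\hat{\mathbf H}(h')\big],$$
and $U^*(h)=\xi^\top\hat{\mathbf H}(h)\xi-\operatorname{tr}\hat{\mathbf H}(h)$.

Take the kernels $\mathsf K_a(\mathbf x,\mathbf y)=e^{-|\mathbf x-\mathbf y|^2/\sigma_a^2}$, for $1\le a\le r$. Write $\mathbf U=(U(\mathsf K_a))_a$, $\mathbf U^*=(U^*(\mathsf K_a))_a$ and $\hat{\boldsymbol\Gamma}=(\hat\Gamma(\mathsf K_a,\mathsf K_b))_{a,b}$. Then
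$$T=\tfrac12\mathbf U^\top\hat{\boldsymbol\Gamma}^{-1}\mathbf U\qquad\text{and}\qquad T^*=\tfrac12\mathbf U^{*\top}\hat{\boldsymbol\Gamma}^{-1}\mathbf U^*\tag{2.1}$$
are the statistics denoted $N^2T_{m,n}$ and $\hat T_m$ in [8]. Fix $\alpha\in(0,1)$. The MMMD test is $\phi=\mathbf 1\{T>\hat q\}$, where $\hat q$ is the $(1-\alpha)$-quantile of $T^*$ given the data.

Let $\mathcal V=\operatorname{span}\{1,\mathsf K_1,\dots,\mathsf K_r\}$. The statistics (2.1) do not change if the kernels are replaced by another basis of $\mathcal V$ modulo constants. Moreover,
$$T=\sup_{h\in\mathcal V\text{ nonconstant}}\frac{U(h)^2}{2\hat\Gamma(h,h)}\qquad\text{and}\qquad\hat q\le\frac r\alpha,\tag{2.2}$$
the latter because $T^*$ has conditional mean $r$.

### 2.2. The Effective Number of Kernels

The following assumption is in force throughout.

**Assumption 2.1.** The dimension $d$ is fixed, $P=\mathcal N_d(0,I)$, and $m/N\to\rho\in(0,1)$. The number of kernels satisfies $1\le r\le\binom m2$. The bandwidths are distinct, deterministic, and at least a constant $\sigma_*>0$. Both $r$ and the bandwidths may depend on $N$.

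The bound on $r$ excludes nothing, because $\hat{\boldsymbol\Gamma}$ is almost surely invertible exactly when $r\le\binom m2$ (Appendix A). Define
$$s_a=\frac{\sigma_a^2}{\sigma_a^2+8},\qquad S=\sum_{a=1}^rs_a.\tag{2.3}$$
Then $s_*r\le S\le r$, where $s_*=\sigma_*^2/(\sigma_*^2+8)$. After a change of variables, $S$ is a sum of reciprocal exponents, as in Müntz's approximation theorem.

## 3. Type I Error with a Growing Number of Kernels

**Theorem 3.1.** *Suppose Assumption 2.1 holds and $Q=P$.*

1. *If $\limsup S/\log N<\frac12$, then $\mathbb E\phi\to\alpha$.*
2. *If $\liminf S/\log N>\frac12$, then for every $\varepsilon>0$ there is $c_1>0$ such that*
$$\liminf\mathbb P\big(T\ge e^{c_1\sqrt r}\big)\ge1-\rho^2-\varepsilon.$$
*Consequently, $\liminf\mathbb E\phi\ge1-\rho^2$.*

The proof is in Appendix B. The threshold has a geometric meaning. Elements of $\mathcal V$ can place their $L^2(P\times P)$ mass on interpoint distances up to about $4\sqrt S$, and no further. The pooled sample has diameter about $\sqrt{8\log N}$. When $S$ passes $\frac12\log N$, a combination of the kernels can isolate the most distant pair. The covariance estimate sees this pair only if both its points are in the first sample, which has limiting probability $\rho^2$.

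**Remark 3.1.** The test in [8, Theorem 8.1] takes $m=n$ and rejects when $T$ exceeds a constant times $N^{3/2}$. Under Assumption 2.1, its Type I error is therefore asymptotically at least $3/4$ whenever $r/\log^2N\to\infty$, and in particular when $r\asymp m$. The eigenvalue condition in that theorem must fail in these cases.

## 4. Power Against Sparse Contamination

Consider the alternatives
$$Q=(1-N^{-\beta})P+N^{-\beta}\mathcal N_d(\mu,I),\qquad|\mu|^2=2\theta\log N,\tag{4.1}$$
with $\frac12<\beta<1$ and $0<\theta<1$ fixed. The Ingster–Donoho–Jin boundary is
$$\beta^*(\theta)=\begin{cases}\frac12+\theta,&\theta\le\frac14,\\ 1-(1-\sqrt\theta)^2,&\theta>\frac14.\end{cases}$$
For $\beta>\beta^*(\theta)$, the total variation distance between the null and alternative laws of the data tends to zero. For $\beta<\beta^*(\theta)$ it tends to one. This follows from [14, 10] by projecting onto $\mu$.

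We couple the two hypotheses as follows. Let $Z_1,\dots,Z_N$ be i.i.d. from $P$. Put each index $i>m$ in a set $D$ independently with probability $N^{-\beta}$. The pooled sample under (4.1) is $(Z_i+\mu\mathbf 1\{i\in D\})_{i\le N}$. We write $U^0(h)$ for the statistic computed from the unshifted $Z_i$.

### 4.1. The Detection Boundary of the MMMD Test

**Assumption 4.1.** The measures $(\log N)^{-1}\sum_a\delta_{s_a}$ converge weakly to a finite measure $\nu$ on $[s_*,1]$.

This holds along a subsequence whenever $r=O(\log N)$. Put
$$c=\int s\,d\nu=\lim\frac S{\log N},\qquad \theta_\nu=\int\frac{8s}{1-s^2}\,d\nu\in[8c,\infty],$$
and define
$$A(z)=\int\log\frac{1+zs}{1-zs}\,d\nu(s),\qquad E(t)=\inf_{0\le z<1}\Big\{(1-z)\frac{t^2}4+A(z)\Big\}.$$
We will see that $N^{E(t)+o(1)}$ bounds a normalized combination of the kernels at distance $t\sqrt{2\log N}$. Finally, let
$$\Psi(x,y)=E(\sqrt\theta+x+y)-x^2-\frac{y^2}2,\qquad \beta_\nu(\theta)=\max_{x\ge0,\;0\le y\le1}\min\Big\{1-x^2,\;\frac12+\Psi(x,y)\Big\}.\tag{4.2}$$

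**Theorem 4.1.** *Suppose Assumptions 2.1 and 4.1 hold with $c<\frac12$, and let $Q$ be as in (4.1).*

1. *If $\beta>\beta_\nu(\theta)$, then $\mathbb E\phi\to\alpha$. Moreover, for some $\eta>0$,*
$$\sup_{h\in\mathcal V\text{ nonconstant}}\frac{|U(h)-U^0(h)|}{\operatorname{sd}(U^0(h))}=O_P(N^{-\eta}).\tag{4.3}$$
2. *If $\beta<\beta_\nu(\theta)$ and $\theta<\theta_\nu$, then $\mathbb E\phi\to1$.*

By (4.3), the lower bound is not an artifact of the calibration: no linear combination of the MMD estimates reacts to the contamination. The condition $\theta<\theta_\nu$ holds whenever $\theta\le8c$, and so for all $\theta\in(0,1)$ when $c\ge\frac18$. The next result evaluates (4.2).

**Proposition 4.1.** *Let $0<\theta<1$ and $c_*(\theta)=\min\{2\theta,\frac12\}$.*

1. *We have $\frac12\le\beta_\nu(\theta)\le\beta^*(\theta)$. The lower bound is attained if $c=0$. The upper bound is attained if and only if $c\ge c_*(\theta)$.*
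2. *If $\theta\le\frac14$, then*
$$\beta_\nu(\theta)=\frac12+\inf_{0\le z<1}\Big\{A(z)+\theta\,\frac{1-z}{1+3z}\Big\}.$$

In particular, the test with $r=o(\log N)$ kernels has limiting power $\alpha$ against every alternative (4.1).

### 4.2. The Number of Kernels Needed for Optimality

**Theorem 4.2.** *Suppose Assumption 2.1 holds with $r=O(\log N)$, and fix $0<\theta<1$. Then $\mathbb E\phi\to1$ under (4.1) for every $\beta\in(\frac12,\beta^*(\theta))$ if and only if*
$$\liminf\frac S{\log N}\ge\min\Big\{2\theta,\frac12\Big\}.$$

The largest constant here equals the breakdown threshold in Theorem 3.1. This leaves just enough room for an optimal test.

**Corollary 4.1.** *Fix $d$, $\sigma_*$, $\alpha$ and the sequence of sample sizes in Assumption 2.1. There is a sequence $\varepsilon_N\to0$ with the following property. If $S\le(\frac12-\varepsilon_N)\log N$ and $S/\log N\to\frac12$, then*

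- *the Type I error of the MMMD test tends to $\alpha$, and*
- *its power tends to one against every alternative (4.1) with $\beta<\beta^*(\theta)$.*

*Conversely, if $\alpha<1-\rho^2$, these two conclusions imply $S/\log N\to\frac12$.*

Such collections exist, since each kernel adds less than one to $S$. They do not depend on $\beta$, $\theta$ or the direction of $\mu$. The results of this section are proved in Appendix C.

## 5. Broader Scope: Aggregation Without Whitening

The next bound shows that the power found in Section 4 is not the effect of one fortunate bandwidth. It is proved in Appendix D.

**Proposition 5.1.** *Let $\mathsf K_\sigma$ be the Gaussian kernel with bandwidth $\sigma$. Under (4.1), with $P$, $d$, $m$, $n$ as in Assumption 2.1,*
$$\sup_{\sigma>0}\frac{\mathbb E|U(\mathsf K_\sigma)-U^0(\mathsf K_\sigma)|}{\operatorname{sd}(U^0(\mathsf K_\sigma))}\le CN^{1/2-\beta}\log N.$$

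Consider a test that rejects when one of $N^{o(1)}$ prespecified Gaussian MMD statistics exceeds its cutoff. Allow the cutoffs to depend on the first sample, as in the bootstrap version of MMDAgg in [8, Section 9]. Lower each cutoff by $N^{-\eta}$ null standard deviations, where $0<\eta<\beta-\frac12$. By Markov's inequality, the power of the original test is at most $o(1)$ plus the Type I error of this modified test.

Likewise, suppose $r=N^{o(1)}$ and a ridge bounded away from zero is added to $\hat{\boldsymbol\Gamma}$. Then the contamination changes $\sqrt T$ by only $O_P(N^{-\eta})$. The gains in Section 4 thus come from the small eigenvalues of the covariance matrix.

Our results are first-order asymptotics. We do not identify $\varepsilon_N$ in Corollary 4.1 or the exact boundary when $\theta\ge\theta_\nu$, and we do not treat data-dependent bandwidths.

## References

1. E. Arias-Castro and M. Wang. Distribution-free tests for sparse heterogeneous mixtures. arXiv:1308.0346.
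2. F. Biggs, A. Schrab and A. Gretton. MMD-FUSE: Learning and combining kernels for two-sample testing without data splitting. *NeurIPS*, 2023.
3. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
4. P. Borwein, T. Erdélyi and J. Zhang. Müntz systems and orthogonal Müntz–Legendre polynomials. *Trans. Amer. Math. Soc.* 342, 1994.
5. L. Cai and Q. Hu. Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.
6. T. T. Cai and Y. Wu. Optimal detection for sparse mixtures. arXiv:1211.2265.
7. A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
8. A. Chatterjee and B. B. Bhattacharya. Boosting the power of kernel two-sample tests. arXiv:2302.10687.
9. A. Chatterjee and A. Ramdas. A martingale kernel two-sample test. arXiv:2510.11853.
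10. D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 2004.
11. C. G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5, 1966.
12. A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola. A kernel two-sample test. *J. Mach. Learn. Res.* 13, 2012.
13. R. Huang. Detecting sparse heterogeneous mixtures in a two-sample problem. arXiv:2011.13496.
14. Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 1997.
15. D. Pollard. *A User's Guide to Measure Theoretic Probability*. Cambridge University Press, 2002.
16. A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj and A. Gretton. MMD aggregated two-sample test. *J. Mach. Learn. Res.* 24, 2023.
17. Z. Zhou, X. Tian, L. Peng, C. Lei, A. Schrab, D. J. Sutherland and F. Liu. DUAL: Learning diverse kernels for aggregated two-sample and independence testing. *NeurIPS*, 2025.

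# Supplement

Appendix A develops the estimates for exponential sums. Appendices B, C and D prove the results of Sections 3, 4 and 5.

Write $L=\log N$ and $\ell=\sqrt{2L}$. Positive constants $C$ and $\eta$ may change between lines, and "w.h.p." means with probability tending to one. The norm of $L^2(P\times P)$ is $\|\cdot\|$ and that of $L^2(P)$ is $\|\cdot\|_P$. The doubly centered version of $h$ under $P$ is $h^\circ$.

We have $U^0(h)=\sum_{i\ne j}a_{ij}h(Z_i,Z_j)$. Here $a_{ij}$ equals $n/(N(m-1))$ within the first sample, $m/(N(n-1))$ within the second, and $-1/N$ across samples. Since $\sum_{j\ne i}a_{ij}=0$,
$$U^0(h)=U^0(h^\circ),\qquad\mathbb EU^0(h)=0,\qquad\mathbb EU^0(h)^2=2\|h^\circ\|^2\sum_{i\ne j}a_{ij}^2\asymp\|h^\circ\|^2.\tag{S.1}$$

We use three published results.

- *Yurinskii's coupling* [15, Chapter 10]. A sum of independent centered vectors $\zeta_i\in\mathbb R^J$ can be coupled to a centered Gaussian vector with the same covariance, with Euclidean error $O_P\big((J\sum_i\mathbb E|\zeta_i|^3)^{1/3}\big)$.
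- *The Carbery–Wright inequality* [7]. A nonzero polynomial $p$ of degree at most four in a standard Gaussian vector satisfies $\mathbb P\big(|p|\le\varepsilon(\mathbb Ep^2)^{1/2}\big)\le C\varepsilon^{1/4}$, with $C$ absolute.
- *The Kolmogorov–Rogozin inequality* [11]. Let $\mathcal Q(\zeta;\lambda)=\sup_x\mathbb P(x\le\zeta\le x+\lambda)$. For i.i.d. real $\zeta_1,\dots,\zeta_m$ and $0<\lambda\le M$,
$$\mathcal Q\Big(\sum_j\zeta_j;M\Big)\le\frac{CM}{\lambda\sqrt{m(1-\mathcal Q(\zeta_1;\lambda))}}.$$

## Appendix A. Exponential Sums

Put $u=|\mathbf x-\mathbf y|^2/8$, $\lambda_0=1$, and $\lambda_a=1/s_a\in(1,1/s_*]$ for $a\ge1$. Then $\mathsf K_a=e^ue^{-\lambda_au}$. So the elements of $\mathcal V$ are exactly
$$h=e^uf(u),\qquad f\in\mathcal M:=\operatorname{span}\{e^{-\lambda_au}:0\le a\le r\}.$$
Under $P\times P$, the variable $u$ has density $c_du^{d/2-1}e^{-2u}$. Hence
$$\|h\|^2=c_d\int_0^\infty f(u)^2u^{d/2-1}du,\qquad\mathbb E[e^{2u};\,u\le2L]\le L^C.\tag{A.1}$$

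By Rolle's theorem, a nonzero element of $\mathcal M$ has at most $r$ real zeros, counted with multiplicity. If $\hat{\mathbf H}(h)=0$, then $2h(X_i,X_j)=h(X_i,X_i)+h(X_j,X_j)$ for all $i,j$. Almost surely, $h$ then takes a single value at $\binom m2+1$ distinct values of $u$. Thus $\hat{\boldsymbol\Gamma}$ is invertible when $r\le\binom m2$. It is singular for larger $r$, because the matrices $\hat{\mathbf H}(h)$ lie in a space of dimension $\binom m2$.

Below, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to Lebesgue measure on $(0,\infty)$, and
$$B(z)=\prod_{a=1}^r\frac{1+zs_a}{1-zs_a}\le\exp\Big(\frac{2zS}{1-z^2}\Big),\qquad 0\le z<1.$$

### A.1. An Envelope

**Lemma A.1.** *Suppose $r=O(L)$. For $f\in\mathcal M$ and $h=e^uf$, the norms $\|f\|_2$, $\|f\|_\infty$ and $\|h\|$ agree up to factors $L^C$. For each $z\in[0,1)$,*
$$|f(u)|+|f'(u)|\le C_zL^CB(z)e^{-zu}\|f\|_\infty,\qquad u\ge0.\tag{A.2}$$
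*Also, some $g\in\mathcal M$ satisfies $\|e^{zu}g\|_2=N^{o(1)}B(z)$ for every $z\in[0,1)$.*

*Proof.* We use the Müntz–Legendre basis and the associated derivative bound, as in [4]. The functions $g_0,\dots,g_r$ with Laplace transforms
$$\hat g_k(\zeta)=\frac{\sqrt{2\lambda_k}}{\lambda_k+\zeta}\prod_{0\le a<k}\frac{\lambda_a-\zeta}{\lambda_a+\zeta}$$
form an orthonormal basis of $\mathcal M$, and $|g_k(0)|=\sqrt{2\lambda_k}$. Differentiation is triangular in this basis, and $\langle g_k',g_j\rangle+\langle g_j',g_k\rangle=-g_j(0)g_k(0)$. Therefore $|\langle g_k',g_j\rangle|\le2\sqrt{\lambda_j\lambda_k}$, which gives
$$\|f'\|_2\le2\sum_a\lambda_a\,\|f\|_2\le CL\|f\|_2.$$

For $\zeta=-z+i\omega$ and $\lambda\ge1$,
$$\frac1{1+\omega^2/(1-z)^2}\Big(\frac{\lambda+z}{\lambda-z}\Big)^2\le\Big|\frac{\lambda-\zeta}{\lambda+\zeta}\Big|^2\le\Big(\frac{\lambda+z}{\lambda-z}\Big)^2.$$
Plancherel's theorem and the upper bound give $\|e^{zu}g_k\|_2\le C_zB(z)$. The lower bound on $|\omega|\le r^{-1/2}$ gives $\|e^{zu}g_r\|_2\ge C_z^{-1}r^{-1/4}B(z)$. So $g=g_r$ has the last property in the lemma.

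It also follows that $\|e^{zu}f\|_2\le C_z\sqrt{r+1}\,B(z)\|f\|_2$, and the same holds for $f'$ and $f''$. Apply $\|F\|_\infty^2\le2\|F\|_2\|F'\|_2$ to $e^{zu}f$ and $e^{zu}f'$. This proves (A.2) with $\|f\|_2$ on the right.

Taking $z=0$ shows that $\|f\|_\infty\le L^C\|f\|_2$. Taking $z=\frac12$, where $B(z)\le3^r$, shows that $\int_{CL}^\infty(1+u^{d/2})f^2\le\frac14\|f\|_2^2$. Hence at least half of $\|f\|_2^2$ comes from an interval $[L^{-C},CL]$. These facts and (A.1) give the equivalence of the norms. ∎

Under Assumption 4.1, $B(z)=N^{A(z)+o(1)}$. The function $E$ is nondecreasing and locally Lipschitz. So (A.2) yields, uniformly for bounded $t$,
$$|h(\mathbf x,\mathbf y)|\le N^{E(t)+o(1)}\|h\|\qquad\text{for }h\in\mathcal V,\ |\mathbf x-\mathbf y|\le t\ell.\tag{A.3}$$

We record the shape of $E$. If $c=0$, then $E\equiv0$. If $c>0$, then $A'$ increases strictly from $2c$ to $\theta_\nu/4$. Put $t_0=\sqrt{8c}$ and $t_\infty=\sqrt{\theta_\nu}$. The minimizer $z(t)$ in the definition of $E$ is zero for $t\le t_0$, and solves $A'(z)=t^2/4$ for $t_0<t<t_\infty$. For $t\ge t_\infty$ it is one, with $A(1):=A(1-)$. Thus $E$ is continuously differentiable, and
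$$E'(t)=(1-z(t))\,t/2,\qquad E(t)\le t^2/4\ \text{ with equality iff }t\le t_0.\tag{A.4}$$
Also $E(t)-t^2/4$ is concave, being an infimum of concave functions.

### A.2. Attaining the Envelope

**Lemma A.2.** *Suppose Assumption 4.1 holds with $c>0$, and let $t_0<t_1<t<t_\infty$. There are $h\in\mathcal V$, $t_N\to t$ and $\kappa_N=N^{-o(1)}\le1$ such that:*

1. *$|h|\le e^u$ and $\|h\|\le L^C$;*
2. *$h(\mathbf x,\mathbf y)\ge0$ when $|\mathbf x-\mathbf y|\ge t_1\ell$;*
3. *$h(\mathbf x,\mathbf y)\ge N^{E(t)-o(1)}$ when $\big||\mathbf x-\mathbf y|-t_N\ell\big|\le\kappa_N$.*

*Proof.* Let $u_1=t_1^2L/4$. We use the generalized Chebyshev polynomial of $\mathcal M$ on $[0,u_1]$ and its extremal property (see [3, Chapter 3]). By the alternation theorem, there are $f\in\mathcal M$ and points $v_0<\dots<v_r$ of this interval such that $|f|\le1$ on $[0,u_1]$ and $f(v_j)=(-1)^{r-j}$.

The Lagrange basis function $l_j\in\mathcal M$ for these points has $r$ simple zeros and no others. It therefore has sign $(-1)^{r-j}$ to the right of $v_r$. With $g$ from Lemma A.1, we get
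$$f(u)=\sum_j|l_j(u)|\ge|g(u)|/\|g\|_\infty,\qquad u\ge u_1.\tag{A.5}$$
Since $t_1>t_0$, (A.2) with small $z$ gives $|f|\le N^{-\eta}\|f\|_\infty$ on $[u_1,\infty)$. So $\|f\|_\infty=1$, and $h=e^uf$ satisfies (1) and (2).

For (3) we use exponential tilting. Put $v=t^2/4$ and $z=z(t)\in(0,1)$. For $\varepsilon>0$ and small $\delta>0$,
$$\int_{\pm(u-vL)>\varepsilon L}e^{2zu}g^2\,du\le N^{2\{A(z\pm\delta)\mp\delta v-\delta\varepsilon\}+o(1)}.$$
As $A'(z)=v$, this is polynomially smaller than the full integral $N^{2A(z)+o(1)}$. Letting $\varepsilon\to0$ slowly, we find $u_N=(v+o(1))L$ with $|g(u_N)|\ge N^{A(z)-zv-o(1)}$.

By (A.5), $f(u_N)$ obeys the same lower bound. By (A.2), $|f'|\le N^{A(z)-zv+o(1)}$ within distance one of $u_N$. So the lower bound persists within distance $N^{-o(1)}$ of $u_N$. Multiplying by $e^u$ proves (3). ∎

### A.3. Separating Two Nearby Distances

The next lemma needs no upper bound on $r$.

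**Lemma A.3.** *Fix $\varepsilon\in(0,1)$ and put $\bar u=2(1-\varepsilon)S$. There is $c_2>0$ such that the following holds for large $S$. For each $u_1\in[0,\bar u]$ there is $f\in\mathcal M$, depending continuously on $u_1$, with $|f|\le2$ on $[0,u_1]$ and*
$$f(u)\ge\tfrac12e^{c_2\sqrt{S\Delta}}-1\qquad\text{whenever }0<\Delta\le1\text{ and }u_1+\Delta\le u\le\bar u.$$

*Proof.* We first construct an element of $\mathcal M$ that has integral one but almost no mass on $[0,\bar u]$. Split $\{1,\dots,r\}$ into sets $\mathcal A$ and $\mathcal A'$ with $|\mathcal A|=\lceil\varepsilon S/4\rceil$. Let $g\in\mathcal M$ have Laplace transform
$$F(\zeta)=\frac1{1+\zeta}\prod_{a\in\mathcal A}\frac{\lambda_a}{\lambda_a+\zeta}\prod_{a\in\mathcal A'}\frac{\lambda_a-\zeta}{\lambda_a+\zeta}.$$
For $\zeta=z+i\omega$ with $z>0$, every factor has modulus at most one, and
$$\Big|\frac{\lambda_a-\zeta}{\lambda_a+\zeta}\Big|\le\exp\Big(-\frac{2zs_a}{(1+z)^2+\omega^2}\Big).$$
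So, for small $\omega_0$ and $z$, the second product has modulus at most $e^{-2z(1-\varepsilon/2)S}$ on $|\omega|\le\omega_0$. On $|\omega|>\omega_0$, the first product has modulus at most $(1+s_*^2\omega_0^2)^{-|\mathcal A|/2}$. This is at most $e^{-2zS}$ after decreasing $z$. By Plancherel and Cauchy–Schwarz, for some fixed $\eta\in(0,1)$,
$$\int_0^{\bar u}|g|\le\sqrt{\bar u}\,e^{z\bar u}\|e^{-zu}g\|_2\le\sqrt{\bar u}\,e^{-z\varepsilon S}\le e^{-3\eta S}.$$

Next we approximate growing exponentials. Let $0\le\kappa\le\kappa_0:=\eta/6$, so that $F(\kappa)\ge e^{-4\kappa S}$. The function
$$f_\kappa(u)=F(\kappa)^{-1}\int_u^\infty e^{\kappa(u-v)}g(v)\,dv$$
belongs to $\mathcal M$. For $u\le\bar u$,
$$|e^{\kappa u}-f_\kappa(u)|=F(\kappa)^{-1}\Big|\int_0^ue^{\kappa(u-v)}g(v)\,dv\Big|\le e^{-2\eta S}.$$

Finally, let $\mathsf C_k$ be the classical Chebyshev polynomial of degree $k=\lfloor\eta S/2\rfloor$, and put
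$$p(u)=\mathsf C_k\big(2e^{\kappa_0(u-u_1)/k}-1\big).$$
This is a combination of functions $e^{\kappa u}$ with $0\le\kappa\le\kappa_0$. Its coefficients have absolute sum at most $|\mathsf C_k(-3)|\le6^k\le e^{\eta S}$. Replacing each $e^{\kappa u}$ by $f_\kappa$ gives $f\in\mathcal M$ with $|f-p|\le1$ on $[0,\bar u]$.

We have $|p|\le1$ on $[0,u_1]$. For $u\ge u_1+\Delta$,
$$p(u)\ge\mathsf C_k(1+2\kappa_0\Delta/k)\ge\tfrac12\big(1+2\sqrt{\kappa_0\Delta/k}\big)^k\ge\tfrac12e^{\sqrt{\kappa_0k\Delta}}.\qquad∎$$

## Appendix B. Proof of Theorem 3.1

We first fix a basis. A mean-zero $h\in\mathcal V$ is an even function of the standard normal vector $(Z_1-Z_2)/\sqrt2$, so its Hermite expansion starts in degree two. This vector has correlation $1/\sqrt2$ with $Z_1$. Mehler's formula gives $\|\mathbb E[h\mid Z_1]\|_P^2\le\frac14\|h\|^2$, and hence
$$\|h^\circ\|^2\ge\tfrac12\operatorname{var}h(Z_1,Z_2).\tag{B.1}$$
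We can therefore choose mean-zero $h_1,\dots,h_r\in\mathcal V$ such that the $h_a^\circ$ are orthonormal and $\|h_a\|^2\le2$. From now on $\mathbf U$, $\mathbf U^*$ and $\hat{\boldsymbol\Gamma}$ refer to this basis.

### B.1. Validity Below the Threshold

Call a quantity *negligible* if it is $O_P(N^{-\eta})$ for some $\eta>0$. Part (1) of the theorem is contained in the following result.

**Proposition B.1.** *Suppose $Q=P$ and $\limsup S/L<\frac12$. Then $\|\hat{\boldsymbol\Gamma}-I\|_F$ is negligible. Moreover, $\mathbb P(T'>\hat q)\to\alpha$ for any random variables $T'=T+o_P(1)$.*

*Proof.* Since $r=O(L)$, the polynomially small moment bounds below remain so after summing over $a$.

*Step 1: reduction to finite rank.* Choose $\limsup2S/L<q_1<q_2<1$. By (A.1) and (A.2) with small $z$, we have $\mathbb E[h_a^2;\,u>q_1L]\le N^{-\eta}$. If $u\le q_1L$ and $\max(|Z_1|,|Z_2|)>\sqrt{q_2}\,\ell$, then
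$$|Z_1+Z_2|\ge2(\sqrt{q_2}-\sqrt{q_1})\ell.$$
This last event has probability at most $N^{-\eta}$ and is independent of $Z_1-Z_2$. Therefore
$$\mathbb E\big[h_a^2;\ \max(|Z_1|,|Z_2|)>\sqrt{q_2}\,\ell\big]\le N^{-\eta}.$$

Fix $\kappa>0$ with $8d\kappa<1-q_2$. Take the $J$ cubes of a grid of mesh $N^{-\kappa}$ that meet the centered ball of radius $\sqrt{q_2}\,\ell$. On each product of two such cubes, let $\bar h_a$ equal the value of $h_a$ at the center. Set $\bar h_a=0$ elsewhere. On these products, (A.2) with $z=0$ gives $|h_a-\bar h_a|\le L^CN^{-\kappa}e^u$. With (A.1), this yields $\|h_a-\bar h_a\|\le N^{-\eta}$.

Let $k=h_a-\bar h_a$. It is bounded by $L^C$ on the diagonal, so
$$\mathbb EU(k)^2\le C\|k\|^2,\qquad\mathbb EU^*(k)^2=2\mathbb E\hat\Gamma(k,k)\le2\|k\|^2+L^C/m.$$
Thus replacing each $h_a$ by $\bar h_a$ changes $\mathbf U$, $\mathbf U^*$ and $\hat{\boldsymbol\Gamma}$ negligibly.

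The cubes and the complement of their union partition $\mathbb R^d$. We have $J\le N^{d\kappa+o(1)}$, and every cell has probability at least $1/M$, where $M=N^{q_2+d\kappa+o(1)}$. In particular, $J^7M/N\le N^{-\eta}$.

Let $\psi=(\psi_1,\dots,\psi_J)^\top$ be an orthonormal basis of the mean-zero functions that are constant on cells. Then $|\psi|^2\le M$ and $\bar h_a^\circ(\mathbf x,\mathbf y)=\psi(\mathbf x)^\top\mathbf A_a\psi(\mathbf y)$. The symmetric matrices $\mathbf A_a$ satisfy $\operatorname{tr}\mathbf A_a\mathbf A_b=\delta_{ab}+O(N^{-\eta})$. For $\mathbf g\in\mathbb R^J$, put
$$W_a(\mathbf g)=\mathbf g^\top\mathbf A_a\mathbf g-\operatorname{tr}\mathbf A_a,\qquad R(\mathbf g)=\tfrac12\sum_aW_a(\mathbf g)^2.$$

*Step 2: the statistic.* Let $b_i=\sqrt{n/(mN)}$ for $i\le m$ and $b_i=-\sqrt{m/(nN)}$ otherwise. Put $G=\sum_ib_i\psi(Z_i)$. Since $a_{ij}=b_ib_j+O(N^{-2})$ and $\sum_i b_i^2=1$,
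$$U(\bar h_a)=W_a(G)-\sum_ib_i^2W_a(\psi(Z_i))+O_{L^2}(N^{-1}).$$
The middle term is centered, with variance at most $CJM/N$.

Also $\sum_i\mathbb E|b_i\psi(Z_i)|^3\le CJ\sqrt{M/N}$. Yurinskii's coupling gives $\tilde G\sim\mathcal N_J(0,I)$ with
$$\max_a|W_a(G)-W_a(\tilde G)|\le C|G-\tilde G|\,(|G|+|\tilde G|)=O_P\big((J^7M/N)^{1/6}\big).$$
So $\mathbf U-(W_a(\tilde G))_a$ is negligible.

*Step 3: the covariance and the bootstrap.* The empirical covariance $\hat\Omega$ of $\psi(X_1),\dots,\psi(X_m)$ satisfies $\|\hat\Omega-I\|_F=O_P(\sqrt{JM/N})$. Since $\hat\Gamma(\bar h_a,\bar h_b)=\operatorname{tr}(\mathbf A_a\hat\Omega\mathbf A_b\hat\Omega)$, the first assertion follows.

Put $\hat{\mathbf A}_a=\hat\Omega^{1/2}\mathbf A_a\hat\Omega^{1/2}$. We can write $U^*(\bar h_a)=G'^\top\hat{\mathbf A}_aG'-\operatorname{tr}\hat{\mathbf A}_a$, where $G'$ is standard normal given the data. Its conditional mean squared distance from $W_a(G')$ is $2\|\hat{\mathbf A}_a-\mathbf A_a\|_F^2$, which is negligible uniformly in $a$. As $R(\tilde G)=O_P(r)$, we conclude that
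$$T=R(\tilde G)+o_P(1),\qquad T^*=R(G')+o_P(1).\tag{B.2}$$

*Step 4: anti-concentration.* For a standard Gaussian argument,
$$\operatorname{cov}(W_a^2,W_b^2)=8(\operatorname{tr}\mathbf A_a\mathbf A_b)^2+32\operatorname{tr}(\mathbf A_a^2\mathbf A_b^2)+16\operatorname{tr}\big((\mathbf A_a\mathbf A_b)^2\big)\ge8(\operatorname{tr}\mathbf A_a\mathbf A_b)^2.$$
Hence $\operatorname{var}R(\tilde G)\ge1$ for large $N$. By the Carbery–Wright inequality, the distribution functions $F_N$ of $R(\tilde G)$ are uniformly Hölder continuous. Now (B.2) shows that $F_N(T')$ converges in law to the uniform distribution, and that $F_N(\hat q)\to1-\alpha$ in probability. The second assertion follows. ∎

### B.2. Breakdown Above the Threshold

Let $u_{ij}=|Z_i-Z_j|^2/8$. Denote the two largest values over unordered pairs by $u_{(1)}>u_{(2)}$.

**Lemma B.1.** *For every $\varepsilon\in(0,1)$, w.h.p.,*
$$L-C\log L\le u_{(1)}\le(1+\varepsilon)L\qquad\text{and}\qquad\sum_{i,j}e^{2u_{ij}}\le N^2L^C.$$
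*For each $\Delta\in(0,1]$, we have $\mathbb P(u_{(1)}-u_{(2)}\le\Delta)\le C\Delta+o(1)$.*

*Proof.* W.h.p., $\max_i|Z_i|\le(1+o(1))\ell$ and the first coordinates have range at least $2\ell-C\log L/\ell$. This bounds $u_{(1)}$. The bound on the sum then follows from (A.1) and Markov's inequality.

For the gap, we may assume that $\max_i|Z_i|\le1.1\ell$ and that the second largest distance is at least $1.9\ell$. The latter holds w.h.p. by the range bound for two halves of the sample.

Let $M_i$ be the diameter of the sample without $Z_i$, and let $\varphi_i(\mathbf x)=\max_{j\ne i}|\mathbf x-Z_j|$. If the gap is at most $\Delta$, an index $i$ in the top pair but not in the second pair satisfies
$$M_i<\varphi_i(Z_i)\le M_i+3\Delta/\ell.\tag{B.3}$$
Condition on the direction of $Z_i$ and on the other points, assuming $\varphi_i(0)\le1.1\ell$ and $M_i\ge1.9\ell$. Along the ray through $Z_i$, the convex function $\varphi_i$ crosses $M_i$ at a unique radius $R_i$. Only the case $R_i\le1.1\ell$ matters, and then the slope beyond $R_i$ is at least $\frac12$. So (B.3) implies $R_i<|Z_i|\le R_i+6\Delta/\ell$.

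The hazard rate of $|Z_i|$ is at most $C\ell$ on $[0,2\ell]$. Hence (B.3) has conditional probability at most $C\Delta$ times that of $\{\varphi_i(Z_i)>M_i\}$. Exactly two indices satisfy the last inequality, so summing over $i$ completes the proof. ∎

We now prove part (2) of Theorem 3.1. Apply Lemma A.3 with $u_1=u_{(2)}$, choosing its parameter so that $\liminf\bar u/L>1$. Let $h=e^uf$. This function depends only on the unordered pooled sample. For fixed $\Delta$, with probability at least $1-C\Delta-o(1)$, the top pair contributes at least
$$C^{-1}N^{-1}e^{u_{(1)}}f(u_{(1)})\ge L^{-C}e^{c_2\sqrt{S\Delta}}$$
to $U(h)$ in absolute value. On all other pairs, and on the diagonal, $|h|\le2e^u$.

Given the unordered sample, the labels form a uniform permutation $\pi$. Because the rows of $(a_{ij})$ sum to zero, $\mathbb E[a_{\pi i,\pi j}a_{\pi k,\pi l}]$ is $O(N^{-2})$, $O(N^{-3})$ or $O(N^{-4})$ according as the two pairs share two, one or no indices. This matrix, indexed by pairs, thus has absolute row sums $O(N^{-2})$. So the total contribution of the other pairs has conditional second moment at most $CN^{-2}\sum e^{2u_{ij}}\le L^C$.

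With probability tending to $1-\rho^2$, the top pair is not contained in the first sample. In that case
$$\hat\Gamma(h,h)\le m^{-2}\sum_{i,j\le m}h(X_i,X_j)^2\le L^C.$$
Since $S\ge L/2$, the factor $e^{c_2\sqrt{S\Delta}}$ dominates every power of $L$. By (2.2), $T\ge e^{c_2\sqrt{S\Delta}}$ with probability at least $1-\rho^2-C\Delta-o(1)$. Finally use $S\ge s_*r$ and $\hat q\le r/\alpha$, and take $\Delta$ small. ∎

## Appendix C. Proofs from Section 4

Put $b=\sqrt{1-\beta}$, and let $\mathcal D$ be the $\sigma$-field generated by $D$ and $(Z_i)_{i\in D}$. The shift preserves distances within $D$. Therefore
$$U(h)-U^0(h)=2\Lambda(w)-2\Lambda(w_0),\tag{C.1}$$
where
$$w=\sum_{i\in D}h(Z_i+\mu,\cdot),\qquad w_0=\sum_{i\in D}h(Z_i,\cdot),\qquad\Lambda(g)=\sum_{j\notin D}a_jg(Z_j).$$
Here $a_j=-1/N$ for $j\le m$, and $a_j=m/(N(n-1))$ otherwise.

We have $|\sum_{j\notin D}a_j|\le C(|D|+1)/N$. So every $\mathcal D$-measurable function $g$ satisfies
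$$\mathbb E[\Lambda(g)^2\mid\mathcal D]^{1/2}\le C\big(N^{-1/2}+|D|/N\big)\|g\|_P.\tag{C.2}$$
Since $\beta>\frac12$, w.h.p. $|D|\le\sqrt N$. Also $\mathbb E[\|w_0\|_P\mid D]\le|D|\,\|h\|$, so
$$\mathbb E|\Lambda(w_0)|\le CN^{1/2-\beta}\|h\|.\tag{C.3}$$

The expected number of $i\in D$ with $|Z_i|\ge x\ell$ is $N^{1-\beta-x^2+o(1)}$. In particular, w.h.p. there are none when $x>b$. Apply Markov's inequality on a fine grid of values of $x$, together with (A.3). For each $\varepsilon>0$ we obtain an event in $\mathcal D$, of probability tending to one, on which
$$\sup_{|\mathbf y|\le y\ell}|w(\mathbf y)|\le N^{1-\beta+\Xi(y)+\varepsilon}\|h\|,\qquad\Xi(y):=\max_{0\le x\le b}\{E(\sqrt\theta+x+y)-x^2\},\tag{C.4}$$
for all $0\le y\le2$ and $h\in\mathcal V$.

### C.1. Proof of Proposition 4.1

Taking $x=y=0$ shows that $\beta_\nu\ge\frac12$. Equality holds when $c=0$, because then $E\equiv0$.

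Put $p=\sqrt\theta+x$. By (A.4),
$$\Psi(x,y)\le-x^2+\frac{p^2}2-\frac{(p-y)^2}4.$$
So the minimum in (4.2) is at most $\frac12-x^2+\frac12\min\{1,p^2\}$. This expression has maximum $\beta^*(\theta)$, attained only at $p_*=\min\{2\sqrt\theta,1\}$. Equality throughout holds exactly when $p=y=p_*$ and $E(2p_*)=p_*^2$. By (A.4), the last condition means $c\ge p_*^2/2=c_*(\theta)$. This proves (1).

For (2), we may assume $c>0$. For each $z\in[0,1)$, maximizing a concave quadratic gives
$$\Psi(x,y)\le A(z)+\frac{1-z}4(\sqrt\theta+x+y)^2-x^2-\frac{y^2}2\le A(z)+\theta\,\frac{1-z}{1+3z}.$$
Conversely, let $(x,y)$ maximize $\Psi$ over $x,y\ge0$. Put $t=\sqrt\theta+x+y$ and $z=z(t)$. Then $y=2x=(1-z)t/2$, so $t=4\sqrt\theta/(1+3z)$ and both inequalities are equalities. For $\theta\le\frac14$ we have $y\le2\sqrt\theta\le1$ and $1-x^2\ge1-\theta\ge\frac12+\Psi(x,y)$. This proves (2). ∎

### C.2. Proof of Theorem 4.1(1)

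For $x\le b$ we have $1-x^2\ge\beta>\beta_\nu(\theta)$. Hence (4.2) gives
$$\max_{0\le y\le1}\{\Xi(y)-y^2/2\}\le\beta_\nu(\theta)-\tfrac12<\beta-\tfrac12.$$
By continuity, the maximum over $0\le y\le1+\varepsilon$ is also below $\beta-\frac12$ for small $\varepsilon$.

W.h.p., all $|Z_j|\le(1+\varepsilon)\ell$. So in (C.1) we may replace $w$ by $\tilde w=w\mathbf 1\{|\mathbf y|\le(1+\varepsilon)\ell\}$. Integrate (C.4) over thin shells, using $P(|\mathbf y|\ge y\ell)=N^{-y^2+o(1)}$. For small $\varepsilon$, this gives $\|\tilde w\|_P\le N^{1/2-\eta}\|h\|$ on an event in $\mathcal D$ of probability tending to one.

Apply this bound, (C.2) and (C.3) to $h_1,\dots,h_r$. We find that $|\mathbf U-\mathbf U^0|$ is negligible, which by (S.1) is (4.3).

The coupling does not change the first sample, so it does not change $\hat{\boldsymbol\Gamma}$ or $\hat q$. Since $|\mathbf U^0|^2=O_P(r)$ and $\hat{\boldsymbol\Gamma}-I$ is negligible, it changes $T$ by $o_P(1)$. Proposition B.1 now gives $\mathbb E\phi\to\alpha$. ∎

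### C.3. A Combination That Detects the Contamination

The construction pairs contaminated points in one tail with clean points in the opposite tail. It makes the fluctuations of $U(h)$ large, and the two-sided statistic $T$ registers this.

**Proposition C.1.** *Suppose Assumption 4.1 holds with $0<c<c_*(\theta)$. If $\theta<\theta_\nu$ and $\frac12<\beta<\beta_\nu(\theta)$, then there is $h\in\mathcal V$ with $U(h)^2\ge N^\eta\,\hat\Gamma(h,h)$ w.h.p.*

*Proof.* *Step 1: locating the pairs.* Let $(x,y)$ maximize $\Psi$ on $[0,b]\times[0,1]$, and put $t=\sqrt\theta+x+y$. By (4.2), $\Psi(x,y)>\beta-\frac12$. The first-order conditions are
$$x=\min\{b,E'(t)/2\},\qquad y=\min\{1,E'(t)\}.$$
If $E'(t)=0$, then $t=\sqrt\theta<t_\infty$, contradicting (A.4). Thus $x,y>0$ and $t<t_\infty$.

Suppose that $t\le t_0$, and recall that $t_0<\min\{4\sqrt\theta,2\}$. Then $y=t/2$, and $x$ equals $t/4$ or $b$. The first possibility gives $t=4\sqrt\theta>t_0$. The second gives $\Psi(x,y)=t^2/8-1+\beta<\beta-\frac12$. Both are impossible, so $t>t_0$.

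Fix $t_1\in(t_0,t)$ and put $\tau=E(t)-x^2$. We claim that
$$\tau-\frac{y^2}2>\beta-\frac12,\qquad\tau>\Xi(0),\qquad\tau>\tau_1:=\max_{0\le t'\le t_1}\{E(t')-(t'-\sqrt\theta-y)^2\}.\tag{C.5}$$
The first inequality was noted above. The second holds because $\Xi(0)\le\Psi(x,y)<\tau$. For the third, the function in braces is strictly concave. At $t'=t$ it has value $\tau$ and derivative $E'(t)-2x\ge0$.

Now decrease $x$ and $y$ slightly, updating $t$, $\tau$ and $\tau_1$. This keeps (C.5) and $t_1<t<t_\infty$, and ensures that $x<b$ and $y<1$.

*Step 2: the oscillation of $w$.* Take $h,t_N,\kappa_N$ from Lemma A.2, and put $\mathbf e=\mu/|\mu|$. Let $\mathcal B$ and $\mathcal B'$ be the balls of radius $\kappa_N/2$ centered at $-y\ell\mathbf e$ and $(t_N-y)\ell\mathbf e$, respectively. Then $P(\mathcal B)=N^{-y^2-o(1)}$.

The number of contaminated points in $\mathcal B'$ is binomial with mean $N^{1-\beta-x^2-o(1)}\to\infty$. By Lemma A.2(3), w.h.p. these points contribute at least $N^{1-\beta+\tau-o(1)}$ to $w$ throughout $\mathcal B$.

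By Lemma A.2(2), negative contributions on $\mathcal B$ come only from contaminated points within distance $t_1\ell+1$ of its center. A point at distance $t'\ell$ from that center is at distance at least $|t'-\sqrt\theta-y|\ell$ from $\mu$. By (A.3) and Markov's inequality, w.h.p. the negative contributions total at most $N^{1-\beta+\tau_1+o(1)}$, uniformly on $\mathcal B$.

Put $W=N^{1-\beta+\tau-\varepsilon}$, with $\varepsilon>0$ small. These bounds, (C.4) and (C.5) give an event in $\mathcal D$, of probability tending to one, on which
$$w\ge W\ \text{ on }\mathcal B,\qquad|w|\le W/4\ \text{ on the unit ball}.$$

*Step 3: anti-concentration.* Condition on $\mathcal D$ and on the second sample. On the above event, $1-\mathcal Q(w(X_1);W/2)\ge N^{-y^2-o(1)}$. Let $M=WN^{(1-y^2)/2-\varepsilon}$, which exceeds $W$ for small $\varepsilon$. The Kolmogorov–Rogozin inequality gives $\mathcal Q(\sum_{j\le m}w(X_j);M)\to0$. Hence, w.h.p.,
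$$2|\Lambda(w)|\ge M/N=N^{1/2-\beta+\tau-y^2/2-2\varepsilon}\ge N^\eta,$$
by (C.5).

The terms $U^0(h)$ and $\Lambda(w_0)$ in (C.1) are $O_P(L^C)$, by (S.1) and (C.3). Finally, $\mathbb E\hat\Gamma(h,h)\le\|h\|^2+1/m\le L^C$. The result follows. ∎

### C.4. Proofs of Theorem 4.2, Theorem 4.1(2) and Corollary 4.1

*Proof of Theorem 4.2.* Suppose that $\liminf S/L\ge c_*(\theta)$, and let $\beta<\beta^*(\theta)$. Choose $c'<c_*(\theta)$ so close to $c_*(\theta)$ that $2c'>\theta$ and
$$\tfrac12+c'-(\sqrt{2c'}-\sqrt\theta)^2>\beta.$$
This is possible because the left side equals $\beta^*(\theta)$ at $c'=c_*(\theta)$.

Select a subcollection of the kernels whose sum (2.3) is $(c'+o(1))L$. Every subsequence has a further subsequence on which this subcollection satisfies Assumption 4.1, with some limit $\nu'$. Taking $y=\sqrt{2c'}$ and $x=y-\sqrt\theta$ in (4.2) shows that $\beta_{\nu'}(\theta)>\beta$. Also $\theta<8c'\le\theta_{\nu'}$. By Proposition C.1 and (2.2), w.h.p. $T\ge N^\eta/2>r/\alpha\ge\hat q$. This proves sufficiency.

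If $\liminf S/L<c_*(\theta)$, then Assumption 4.1 holds along a subsequence with $c<c_*(\theta)\le\frac12$. Proposition 4.1 gives $\beta_\nu(\theta)<\beta^*(\theta)$. For $\beta$ between these values, Theorem 4.1(1) shows that the power tends to $\alpha$ along the subsequence. ∎

*Proof of Theorem 4.1(2).* The hypothesis $\theta<\theta_\nu$ forces $c>0$. If $c<c_*(\theta)$, apply Proposition C.1 and (2.2). Otherwise $\beta_\nu(\theta)=\beta^*(\theta)$, and Theorem 4.2 applies. ∎

*Proof of Corollary 4.1.* Theorem 3.1(1) holds for every admissible sequence of collections. So, for each fixed $\varepsilon>0$, the Type I error tends to $\alpha$ uniformly over collections with $S\le(\frac12-\varepsilon)L$. A diagonal argument gives $\varepsilon_N\to0$ for which this remains true. The power statement follows from Theorem 4.2.

Conversely, if $\alpha<1-\rho^2$, validity and Theorem 3.1(2), applied along subsequences, give $\limsup S/L\le\frac12$. Theorem 4.2 with $\theta=\frac14$ then gives $\liminf S/L\ge\frac12$. ∎

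## Appendix D. Proof of Proposition 5.1

With $\gamma=\sigma^{-2}$, a Gaussian integral gives
$$\operatorname{var}\mathsf K_\sigma(Z_1,Z_2)=(1+8\gamma)^{-d/2}-(1+4\gamma)^{-d}\asymp\min\{\sigma^d,\sigma^{-4}\}.$$
The bounds (S.1), (B.1) and (C.2) and the identity (C.1) hold for every bandwidth. Hence $\operatorname{sd}(U^0(\mathsf K_\sigma))\asymp\min\{\sigma^{d/2},\sigma^{-2}\}$.

For $\sigma\le1$, take $h=\mathsf K_\sigma$, so that $\sup_{\mathbf x}\|h(\mathbf x,\cdot)\|_P\le C\sigma^{d/2}$. For $\sigma>1$, take $h=\mathsf K_\sigma-1$, which has the same MMD estimate and satisfies $|h|\le|\mathbf x-\mathbf y|^2/\sigma^2$. In both cases,
$$\mathbb E\big[\|w\|_P+\|w_0\|_P\mid D\big]\le CL\,|D|\operatorname{sd}(U^0(\mathsf K_\sigma)).$$
By (C.1) and (C.2), the ratio in the proposition is at most
$$CL\,\mathbb E\big[N^{-1/2}|D|+|D|^2/N\big]\le CLN^{1/2-\beta}.\qquad∎$$
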